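# On Random Kernels of Arbitrary Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the width at which the Neural Tangent Kernel (NTK) of a bias-free ReLU network approaches its infinite width limit, when the layers are wired along an arbitrary acyclic graph. For vanilla networks, this is governed by the ratio between the depth $L$ and the width $n$. We show that a small ratio controls the diagonal of the NTK in every architecture, but that it does not control the full matrix. Convergence holds uniformly over all architectures if and only if $n/L^{7/3}\to\infty$, and the worst relative error then has exact order $\sqrt{L/n}+L^{7/3}/n$. In the upper bound, $L$ can be replaced by a mean path length, regardless of the number of layers. Both directions follow from an explicit finite width correction, which describes how merging branches turn random differences in length into differences in angle.

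## 1 Introduction

The NTK of a network $f(x;w)$ is $\mathcal G(x,x')=\langle\nabla_wf(x;w),\nabla_wf(x';w)\rangle$. For a fixed architecture with Gaussian weights, it converges to a deterministic kernel $\mathcal K$ as the width grows [1, 2]. To use $\mathcal K$ as a model of a deep network, one needs to know what width is sufficient.

For vanilla networks, the answer is known. Hanin and Nica [3] showed that the fluctuations of $\mathcal G(x,x)$ are governed by $L/n$. Buchanan, Gilboa and Wright [4] proved that all entries have relative error $\sqrt{L/n}$, up to logarithms.

Littwin, Galanti and Wolf [5] asked how the wiring changes this picture. They obtained improved bounds on the variance of $\mathcal G(x,x)$ in ResNets and DenseNets, and proposed their method for general topologies. They also pointed out that the diagonal is only a proxy for the full matrix. In their experiments, diagonal and off-diagonal fluctuations moved together in every architecture tested.

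This leaves two questions. Does concentration of the diagonal imply concentration of the kernel? What width suffices for every topology? We answer both. The main contributions are the following.

1. Thms. 1 and 2 give finite width and depth corrections for the diagonal and off-diagonal NTK of an arbitrary architecture, with constants independent of the graph.
2. Thm. 3 answers the first question in the negative. Duplicating the lower half of a vanilla network leaves $\mathcal K$ unchanged. Yet at a width of order $L^2$, the diagonal concentrates while the off-diagonal entries remain random.
3. Thm. 4 shows that $n\gg L^{7/3}$ is necessary and sufficient for convergence over all topologies, and gives the worst-case error up to constants.

## 2 Preliminaries And Notations

Inputs are unit vectors in $\mathbb R^{n_0}$, with $n_0\ge2$. We fix $\tau\in(0,1)$ and call $x,x'$ *separated* if $|\langle x,x'\rangle|\le1-\tau$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\tau$. We write $C_p$ for a constant bounded by $Cp^C$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Euclidean norms are written $|\cdot|$. The ReLU is $\phi$, with $\phi'(0)=0$.

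**Definition 1 (Architecture).** There is an input layer $0$, hidden layers $1,\dots,o-1$ of widths $n_v\ge n$, and an output layer $o$ of width $n_o=1$. Given coefficients $P_{vu}\ge0$ with $\sum_{u<v}P_{vu}=1$, let

$$q^0=x,\qquad y^v=\frac1{\sqrt{n_v}}\sum_{u<v}\sqrt{P_{vu}}\;W^{v,u}q^u,\qquad f=y^o .$$

All weights are independent standard Gaussians. Each hidden layer has one of two types.

- A **ReLU layer** has $q^v=\sqrt2\,\phi(y^v)$. For these layers, put $t_v=1$.
- A **residual layer** has $q^v=\sqrt{1-t_v}\,q^{v^-}+\sqrt{t_v}\,y^v$. Here $t_v\in(0,1]$, and $v^-<v$ is a hidden layer of the same width, which is not needed if $t_v=1$. We require that $P_{vu}=0$ whenever $u$ is also residual.

The last requirement excludes stacks of purely linear layers. The normalization loses no generality, since by homogeneity any positive scaling coefficients can be brought to this form by multiplying $f$ by a constant.

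**Definition 2 (Backward walk).** Give each pre-activation $y^v$ a state $v$, and each vector $q^u$ a state $\bar u$. The walk moves from $v$ to $\bar u$ with probability $P_{vu}$. From $\bar u$ it moves to $u$ with probability $t_u$, and otherwise to $\overline{u^-}$. It stops at $\bar0$. Let $\ell_s$ be the expected number of unbarred states visited by the walk from $s$, counting $s$ itself if it is unbarred. The *effective depth* is $\ell=\max_s\ell_s$.

The effective depth is at most the *depth*, which is the largest number of weight matrices on a path. It can be much smaller. For the ResNets of [5], with branches of depth $k\ge2$ and scales $\alpha_l$, one has $\ell\le1+k+k\sum_l\alpha_l/(1+\alpha_l)$. For their DenseNets, $\ell\le3+\alpha\log(1+L/\alpha)$.

**The limit kernel.** For $z=2-2\cos\theta$ with $\theta\in[0,\pi]$, put

$$F(z)=z-\tfrac2\pi(\sin\theta-\theta\cos\theta).$$

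This is the arc-cosine map of [6], written for squared distances. Define $\delta_s=2-2\cos\theta_s$ and $K_s$ by $\delta_{\bar0}=|x-x'|^2$, $K_{\bar0}=0$, and

$$\delta_v=\sum_uP_{vu}\delta_{\bar u},\qquad K_v=\cos\theta_v+\sum_uP_{vu}K_{\bar u}.$$

At a ReLU layer, set $\kappa_u=\theta_u/\pi$ and

$$\delta_{\bar u}=F(\delta_u),\qquad K_{\bar u}=(1-\kappa_u)K_u .$$

At a residual layer, set $\kappa_u=0$ and $X_{\bar u}=(1-t_u)X_{\overline{u^-}}+t_uX_u$ for $X=\delta,K$. The infinite width NTK is $\mathcal K(x,x')=K_o$. In particular, $\mathcal K(x,x)=\ell_o$ and $|K_s|\le\ell_s$.

Let $g(s,u)$ be the probability that the walk from $s$ reaches $\bar u$. Let $\gamma(s,u)$ be the same probability when each move $\bar j\to j$ kills the walk with probability $\kappa_j$. Sums weighted by $g$ or $\gamma$ run over hidden layers, unless stated otherwise.

## 3 Length-to-Angle Conversion

On the diagonal, no wiring is worse than a vanilla network, up to constants.

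**Theorem 1.** *For every architecture, every $p\ge2$ and $n\ge C_p\ell$,*

$$\|\mathcal G(x,x)-\mathcal K(x,x)\|_p\le C_p\sqrt{\ell/n}\;\mathcal K(x,x).$$

Off the diagonal, there is a second source of error. At finite width, the representations of $x$ and $x'$ have slightly different lengths. In a chain of layers, homogeneity prevents this from affecting their angle. Now suppose that two branches send $x$ to unit vectors $a,b$, and send $x'$ to $(1+r_1)a,(1+r_2)b$. Within each branch the angle is zero. After concatenation it is about $|r_1-r_2|/2$, and the gates of the subsequent layers respond to this angle.

To quantify the effect, define

$$\Delta_v=\sum_uP_{vu}\big(|q^u(x)|^2-|q^u(x')|^2\big),\qquad e_v=\frac14\Big(\sum_u\gamma(v,u)\kappa_u\Delta_u^2-\Delta_v^2\Big),$$

$$\mathcal R=\sum_{u\ \mathrm{ReLU}}\gamma(o,u)\,\frac{K_u\,e_u}{2\pi\sin\theta_u},\qquad \rho=1+\max_s\sum_ug(s,u)\,t_u(\delta_u+\delta_{\bar u}).$$

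The number $\rho$ is deterministic. The correction $\mathcal R$ depends on the weights only through the lengths of the forward activations.

**Theorem 2.** *For every architecture and every separated pair, $\rho\le C\ell^{1/3}$. Put $\mu=\rho\ell^2/n$. If $p\ge2$ and $n\ge C_p\rho\ell^2$, then*

$$\frac{\|\mathcal R\|_p}{\mathcal K(x,x)}\le C_p\mu,\qquad \frac{\|\mathcal G(x,x')-\mathcal K(x,x')+\mathcal R\|_p}{\mathcal K(x,x)}\le C_p\Big(\sqrt{\ell/n}+\mu^2\Big).$$

The following family shows that the bound on $\mathcal R$ is attained.

**Definition 3 (Two-column network).** Let $1\le M\le m$. All hidden layers are ReLU layers of width $n$. There are two independent columns, each with $M+m$ layers. In each column:

- layer $1$ reads the input;
- layers $2,\dots,M$ read the preceding layer with coefficient $P=1-1/M$, and the input with coefficient $P=1/M$;
- the remaining layers read only the preceding layer.

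A vanilla *head* of $m$ layers follows. Its first layer reads the tops of both columns with coefficients $1/2$, and its last layer feeds the output. The depth is $M+2m+1$.

**Theorem 3.** *In the two-column network, let $x\perp x'$ and $n\ge Cm^2M^{1/3}$. Then*

$$c\,\frac{m^2M^{1/3}}n-C\sqrt{\frac mn}\;\le\;\frac{\sqrt{\operatorname{Var}\mathcal G(x,x')}}{\mathcal K(x,x)}\;\le\;C\,\frac{m^2M^{1/3}}n+C\sqrt{\frac mn}.$$

Take $n=\lceil Cm^2M^{1/3}\rceil$ and let $m\to\infty$. The diagonal concentrates, by Thm. 1. However, $\mathcal G(x,x')/\mathcal K(x,x)$ has variance bounded below, and its fourth moment is bounded by Thm. 2. It therefore does not concentrate in probability around any deterministic value. For $M=1$, this network has exactly the same limit kernel as a vanilla network of equal depth.

Let $\mathcal E(n,L)$ be the supremum of $\|\mathcal G(x,x')-\mathcal K(x,x')\|_2/\mathcal K(x,x)$ over all architectures of width at least $n$ and effective depth at most $L$, and over all equal or separated pairs of inputs.

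**Theorem 4.** *Let $L\ge2$ be an integer. If $n\ge CL^{7/3}$, then*

$$\mathcal E(n,L)\asymp\sqrt{\frac Ln}+\frac{L^{7/3}}n .$$

*Otherwise, $\mathcal E(n,L)\ge c$. In particular, $\mathcal E(n,L)\to0$ if and only if $n/L^{7/3}\to\infty$. The same statements hold with depth in place of effective depth.*

Markov's inequality and a union bound turn Thms. 1 and 2 into a statement about the full matrix.

**Corollary 1.** *Let $x_1,\dots,x_N$ be pairwise separated, $p\ge2$ and $n\ge C_p\ell^{7/3}$. With probability at least $1-N^2e^{-p}$,*

$$\max_{i,j}|\mathcal G(x_i,x_j)-\mathcal K(x_i,x_j)|\le C_p\Big(\sqrt{\ell/n}+\ell^{7/3}/n\Big)\,\mathcal K(x_1,x_1).$$

Thus a width of order $\ell^{7/3}\operatorname{polylog}N$ gives any fixed entrywise accuracy, however many layers the graph contains.

**Remark 1.** The exponent is $2+\frac13$. A ReLU layer at angle $\theta$ reduces the squared distance by about $\theta^3$, and adds about $\theta^2/n$ to the variance of the difference in length. The total reduction is bounded, so by Hölder's inequality this variance is at most of order $\ell^{1/3}/n$. A merge converts it into a squared angle. The kernel changes when this reaches $\ell^{-2}$, the smallest order that a limiting squared angle can have.

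## 4 Related Work

Convergence of the NTK for general fixed architectures is due to Yang [2]. Recent work gives rates in the width for a fixed tensor program [7, 8]. Daniely, Frostig and Singer [9] proved concentration of the forward kernel on general graphs. Zhu, Liu and Belkin [10] proved transition to linearity on acyclic graphs of fixed depth with smooth activations. These results do not identify the optimal dependence of the NTK on depth.

For vanilla networks, the sufficient width $L^6$ of [11] was improved to nearly linear in [4], using martingales and the contraction of angles. We use both ideas. The depth-to-width ratio also organizes the expansions of [3, 12], while for scaled ResNets the forward width and depth limits commute [13]. Our walk is a probabilistic form of the path decompositions in [3, 5, 14].

Matzberger and Prochno [15] showed that a length fluctuation created in the first layer of a vanilla network persists, and dominates the distance between representations when $\sqrt n\ll L\ll n$. Thms. 2–4 show how merging transfers such fluctuations to the angles and to the NTK, and determine the largest possible effect.

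## 5 Conclusions

The depth-to-width ratio controls the diagonal of the NTK in every architecture of Def. 1. The full kernel also depends on how branches merge, and its worst-case threshold is $n\asymp L^{7/3}$. Particular architectures can converge at smaller widths, as vanilla networks do. Our results concern the kernel at initialization. They do not cover biases, weight sharing, or the motion of the kernel during training.

# Appendix

## A Useful Lemmas

We use the following inequality [16]. For martingale differences $X_i$ and $p\ge2$,

$$\Big\|\sum_iX_i\Big\|_p^2\le(p-1)\sum_i\|X_i\|_p^2.\tag{1}$$

Inductions run over the states in the order $\bar0,1,\bar1,2,\dots,o$.

### A.1 The infinite width geometry

Let $x,x'$ be separated, and put $\chi(\theta)=(\theta-\sin\theta)/\pi$. For $z=2-2\cos\theta\asymp\theta^2$, direct calculation gives

$$F(z)=(1-\theta/\pi)z+2\chi(\theta),\qquad F'(z)=1-\theta/\pi,\qquad z-F(z)\asymp\chi(\theta)\asymp\theta^3.\tag{2}$$

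Thus $F$ is increasing and concave, and $z/2\le F(z)\le z$. It follows that $\delta_s\le\delta_{\bar0}$, so $\theta_s\le\pi-c$. Consequently,

$$\sin\theta_s\asymp\theta_s,\qquad|\vartheta-\theta_s|\lesssim|\cos\vartheta-\cos\theta_s|/\theta_s\quad\text{for all }\vartheta\in[0,\pi].\tag{3}$$

Write $\chi_u=\chi(\theta_u)$ at ReLU layers, and $\chi_u=0$ at residual layers.

**Lemma 1.** *Let $\lambda_u\in[0,1]$, and kill the walk with probability $\lambda_u$ on the move $\bar u\to u$. Let $\gamma_\lambda(s,u)$ be the probability of reaching $\bar u$. Suppose that $X_{\bar0}=S_0$ and*

$$X_v=\sum_uP_{vu}X_{\bar u}+S'_v,\qquad X_{\bar u}=(1-t_u)X_{\overline{u^-}}+t_u(1-\lambda_u)X_u+S_u .$$

*Then $X_s$ is the expected sum of the sources $S_u$ and $S'_v$ over the states $\bar u$ and $v$ visited by the killed walk from $s$. If all sources are non-negative, then $X_s\ge\gamma_\lambda(s,u)X_{\bar u}$.*

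*Proof.* The first claim follows by induction, conditioning on the first step. For the second, keep only the sources collected from $\bar u$ onwards. ∎

Applying the lemma to $X_s=1,\ell_s,\delta_s$, with $\lambda=0$ or $\lambda=\kappa$, gives

$$\sum_ug(s,u)t_u\le\ell_s,\qquad g(s,u)\ell_{\bar u}\le\ell_s,\qquad\gamma(s,u)\delta_{\bar u}\le\delta_s,\tag{4}$$

$$\sum_u\gamma(s,u)\kappa_u\le1,\qquad\sum_u\gamma(s,u)\kappa_u\ell_u\le\ell_s,\qquad\gamma(s,0)\delta_{\bar0}+2\sum_u\gamma(s,u)\chi_u=\delta_s.\tag{5}$$

**Lemma 2.** *For every state $s$:*

*(a) $\delta_s\gtrsim\ell^{-2}$.*

*(b) $\sum_u\gamma(s,u)t_u\delta_u\lesssim\ell\delta_s$.*

*(c) $\sum_ug(s,u)t_u\delta_u^{3/2}\lesssim1$. Moreover, $\rho\lesssim\ell^{1/3}$.*

*Proof.* (a) Let $h(y)=b/(1+y)^2$, where $b\le\delta_{\bar0}$ is a small constant. For $y\ge1$, Eq. 2 gives

$$F(h(y-1))\ge\frac b{y^2}\Big(1-\frac{C\sqrt b}y\Big)\ge\frac b{y^2}\Big(1-\frac1{2y}\Big)\ge h(y).$$

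Since $h$ is convex and decreasing, induction and Jensen's inequality give $\delta_v\ge h(\ell_v-1)$ and $\delta_{\bar u}\ge h(\ell_{\bar u})$.

(b) At a ReLU layer, $\delta_u\lesssim\ell\chi_u$ by (a). Eq. 5 therefore bounds the contribution of these layers. For a residual layer, $\delta_u=\sum_jP_{uj}\delta_{\bar j}$ involves only ReLU layers and the input. Also,

$$\sum_{u\ \mathrm{residual}}\gamma(s,u)t_uP_{uj}\le\gamma(s,j).\tag{6}$$

Hence the residual contribution is at most the ReLU contribution plus $\gamma(s,0)\delta_{\bar0}\le\delta_s$.

(c) Lem. 1 without killing gives

$$\sum_{u\ \mathrm{ReLU}}g(s,u)\big(\delta_u-F(\delta_u)\big)=\delta_{\bar0}-\delta_s\le4.$$

By Eq. 2, this bounds the ReLU contribution to the first sum. The residual contribution is bounded by Jensen's inequality and Eq. 6 with $g$ in place of $\gamma$. Hölder's inequality and Eq. 4 now give $\sum_ug(s,u)t_u\delta_u\lesssim\ell^{1/3}$.

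It remains to treat $\delta_{\bar u}$. Split the walk into maximal runs of consecutive barred hidden states. For each run, let $\Lambda$ be the sum of $t_u$ over its states, and let $\delta_{\rm exit}$ be the value of $\delta$ at the next state. A run ends at $\bar u$ with probability $t_u$. So, given its starting state, $\mathbb P(\Lambda>1+y)\le e^{-y}$. The expected number of runs is at most $\ell$. Finally, $\delta_{\bar u}$ is at most the expected value of $\delta_{\rm exit}$ for a walk started at $\bar u$. Therefore

$$\sum_ug(s,u)t_u\delta_{\bar u}\le\mathbb E\sum_{\rm runs}\Lambda\,\delta_{\rm exit}\le\Big(\mathbb E\sum_{\rm runs}\Lambda^3\Big)^{1/3}\Big(\sum_ug(s,u)t_u\delta_u^{3/2}\Big)^{2/3}\lesssim\ell^{1/3}.\qquad∎$$

### A.2 Forward propagation of derivatives

Let $\dot w$ be an independent copy of $w$, and let a dot denote the derivative in the direction $\dot w$. As in standard forward-mode gradient estimation,

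$$\mathcal G(x,x')=\mathbb E[\dot f(x)\dot f(x')\mid w],\qquad\dot y^v=\frac1{\sqrt{n_v}}\sum_u\sqrt{P_{vu}}\big(W^{v,u}\dot q^u+\dot W^{v,u}q^u\big).$$

Subscripts $1,2$ refer to the inputs $x,x'$. Let $\mathcal F_v$ be generated by the entries of $w$ and $\dot w$ in layers up to $v$. Given $\mathcal F_{v-1}$, the coordinates of $\sqrt{n_v}(y_1^v,y_2^v,\dot y_1^v,\dot y_2^v)$ are independent copies of a centered Gaussian vector $(Y_1,Y_2,\dot Y_1,\dot Y_2)$.

We consider three kinds of *signals*, each with a deterministic *scale*:

- $q_i$ has scale $1$;
- $\dot q_i$ has scale $\ell_s$;
- $q_1-q_2$ has scale $\delta_s+\eta$, for a number $\eta\ge0$ to be chosen.

For signals $\mathsf a,\mathsf b$, let $[\mathsf a,\mathsf b]_{\bar u}=\langle\mathsf a^u,\mathsf b^u\rangle$. Let $[\mathsf a,\mathsf b]_v$ be the conditional covariance of the corresponding Gaussian variables at layer $v$. Then

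$$[\mathsf a,\mathsf b]_v=\sum_uP_{vu}[\mathsf a,\mathsf b]_{\bar u},$$

with the additional term $[q_i,q_j]_v$ when $(\mathsf a,\mathsf b)=(\dot q_i,\dot q_j)$. Define the martingale differences

$$\Xi_u(\mathsf a,\mathsf b)=[\mathsf a,\mathsf b]_{\bar u}-\mathbb E\big([\mathsf a,\mathsf b]_{\bar u}\mid\mathcal F_{u-1}\big),$$

and extend them bilinearly. Throughout, $\omega=\sqrt{\ell/n}$.

**Lemma 3.** *Let $\mathsf a,\mathsf b$ have scales $a,b$. Suppose that $\|[\mathsf a,\mathsf a]_{s'}\|_p\le2a_{s'}$ and $\|[\mathsf b,\mathsf b]_{s'}\|_p\le2b_{s'}$ for all $s'<s$. Then, for $\bar u\le s$,*

$$\|\Xi_u(\mathsf a,\mathsf b)\|_p^2\le C_p\frac{t_u}n(a_ub_{\bar u}+a_{\bar u}b_u).\tag{7}$$

*Moreover,*

$$\Big\|\sum_u\gamma(s,u)\Xi_u(\mathsf a,\mathsf b)\Big\|_p\le C_p\,\omega\sqrt{a_sb_s}.\tag{8}$$

*If neither signal is $q_1-q_2$, then Eq. 8 also holds with $g$ in place of $\gamma$.*

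*Proof.* Let $y_{\mathsf a},y_{\mathsf b}$ be the corresponding pre-activation vectors. At a ReLU layer, each coordinate of $\mathsf a^u$ is at most $\sqrt2$ times that of $y_{\mathsf a}$ in absolute value, and likewise for $\mathsf b$. By Eq. 1, the conditional $L^p$ norm of $\Xi_u$ is at most $C_p([\mathsf a,\mathsf a]_u[\mathsf b,\mathsf b]_u/n)^{1/2}$. Eq. 7 follows from the Cauchy–Schwarz inequality and $b_u\le2b_{\bar u}$.

At a residual layer,

$$\Xi_u=t_u\big(\langle y_{\mathsf a},y_{\mathsf b}\rangle-[\mathsf a,\mathsf b]_u\big)+\sqrt{t_u(1-t_u)}\big(\langle\mathsf a^{u^-},y_{\mathsf b}\rangle+\langle y_{\mathsf a},\mathsf b^{u^-}\rangle\big).$$

The first term is treated as before, and the other two are conditionally Gaussian. Thus

$$\|\Xi_u\|_p^2\le\frac{C_p}n\Big(t_u^2a_ub_u+t_u(1-t_u)\big(a_{\overline{u^-}}\,b_u+a_u\,b_{\overline{u^-}}\big)\Big).$$

Every scale satisfies $a_{\bar u}=(1-t_u)a_{\overline{u^-}}+t_ua_u$ at such a layer, which gives Eq. 7.

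By Eq. 4 and Lem. 2(b), every scale also satisfies

$$\gamma(s,u)a_{\bar u}\le a_s,\qquad\sum_u\gamma(s,u)t_ua_u\lesssim\ell a_s.$$

Eq. 8 now follows from Eqs. 1 and 7. For the scales $1$ and $\ell_s$, these two properties hold with $g$ as well. ∎

Write $Q^{ij}=[q_i,q_j]$, $T^{ij}=[\dot q_i,\dot q_j]$ and $B=[\dot q_1,q_1]$. The next lemma does not require separation.

**Lemma 4.** *If $n\ge C_p\ell$, then for every state $s$,*

$$\|Q_s^{ii}-1\|_p\le C_p\omega,\qquad\|T_s^{ii}-\ell_s\|_p\le C_p\omega\ell_s,\qquad\|B_s\|_p\le C_p\omega\sqrt{\ell_s}.$$

*In addition, $\|\mathcal G(x,x')-\mathbb E[T_o^{12}\mid w]\|_p\le C_p\omega\ell_o$.*

*Proof.* The symmetry $(Y_i,\dot Y_i)\mapsto-(Y_i,\dot Y_i)$ shows that a ReLU layer preserves $Q^{ii}$, $T^{ii}$ and $B$ in conditional expectation. This remains true when $Q^{ii}=0$. Indeed, by induction, $q_i^u=0$ implies $\dot q_i^u=0$ almost surely, so in that case $T^{ii}=0$. Lem. 1 gives

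$$Q_s^{ii}-1=\sum_ug(s,u)\Xi_u(q_i,q_i),\qquad B_s=\sum_ug(s,u)\Xi_u(\dot q_1,q_1),$$

$$T_s^{ii}-\ell_s=\sum_v\mathbb P_s(\text{the walk visits }v)\,(Q_v^{ii}-1)+\sum_ug(s,u)\Xi_u(\dot q_i,\dot q_i).$$

Apply Eq. 8 inductively. When $C_p\omega\le1$, the resulting bounds imply its hypotheses at the next state.

For the last claim, let $\xi$ be the vector of output weights, and let $h_i$ be the concatenation of the vectors $\sqrt{P_{ou}}\,q_i^u$. The matrix $A=\mathbb E[\dot h_1\dot h_2^\top\mid w]$ is independent of $\xi$, and

$$\mathcal G(x,x')-\mathbb E[T_o^{12}\mid w]=\xi^\top A\xi-\operatorname{tr}A.$$

Given $A$, this has $L^p$ norm at most $C_p\|A\|_F$, as one sees by diagonalizing the symmetric part of $A$ and using Eq. 1.

Let $\tilde h_i$ be the derivative of $h_i$ in a second independent direction $\tilde w$. Then

$$\|A\|_F^2=\mathbb E\big[\langle\dot h_1,\tilde h_1\rangle\langle\dot h_2,\tilde h_2\rangle\mid w\big].$$

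The quantity $2\langle\dot h_i,\tilde h_i\rangle$ is the difference between the values of $T_o^{ii}$ in the two standard Gaussian directions $(\dot w\pm\tilde w)/\sqrt2$. Its $L^p$ norm is therefore at most $C_p\omega\ell_o$. By the Jensen and Cauchy–Schwarz inequalities, the same bound holds for $\|A\|_F$. ∎

### A.3 Lengths and angles

From now on, $X\prec a$, or $X=O_\prec(a)$, means that $\|X\|_p\le C_pa$ for every $p\ge2$, whenever $n\ge C_p\rho\ell^2$. The constants are uniform over states and architectures. Such bounds can be multiplied, by Hölder's inequality, and summed with deterministic weights, by Minkowski's inequality. We multiply them only a bounded number of times, so $C_p$ stays polynomial in $p$. No union bound over layers is taken.

Put $\varepsilon=\omega+\mu$ and $\zeta=\omega+\mu^2$. Since $n\ge\rho\ell^2$, Lem. 2(a) gives

$$\rho/n\lesssim\mu\delta_s,\qquad\omega\le\min(\ell^{-1/2},n^{-1/4}),\qquad\varepsilon^2\lesssim\zeta.\tag{9}$$

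At each state, define

$$D=[q_1-q_2,q_1-q_2],\quad\Delta=Q^{11}-Q^{22},\quad r=\sqrt{Q^{11}}-\sqrt{Q^{22}},\quad\sigma=\sqrt{Q^{11}Q^{22}}.$$

Define the random angle $\vartheta\in[0,\pi]$ by $Q^{12}=\sigma\cos\vartheta$, taking $\vartheta=\theta$ if $\sigma=0$. With $z=2-2\cos\vartheta$, we have $D=r^2+\sigma z$.

Lem. 4 gives $r\prec\omega$ and $\sigma-1\prec\omega$. It also shows that the event $\mathcal B_u=\{\max_i|Q_u^{ii}-1|>1/2\}$ satisfies $\mathbf 1_{\mathcal B_u}\prec\omega^{20}\le n^{-5}$.

At a ReLU layer, the arc-cosine formula reads $\mathbb E[D_{\bar u}\mid\mathcal F_{u-1}]=r_u^2+\sigma_uF(z_u)$. Expanding $F$ around $\delta_u$ and using Eq. 2, we obtain

$$\mathbb E[D_{\bar u}\mid\mathcal F_{u-1}]=(1-\kappa_u)D_u+\kappa_ur_u^2+2\chi_u\sigma_u-\beta_u,$$

where, by concavity,

$$0\le\beta_u:=\sigma_u\big[(1-\kappa_u)z_u+2\chi_u-F(z_u)\big]\le\frac{\sigma_u}\pi(z_u-\delta_u)(\vartheta_u-\theta_u).\tag{10}$$

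Set $\beta_u=0$ at residual layers, and let $U_s=\sum_u\gamma(s,u)\beta_u\ge0$. Lem. 1 gives the exact identity

$$D_s-\delta_s=\sum_u\gamma(s,u)\Big[\kappa_ur_u^2+2\chi_u(\sigma_u-1)+\Xi_u(q_1-q_2,q_1-q_2)\Big]-U_s.\tag{11}$$

**Lemma 5.** *We have $\Delta_s^2\prec\rho/n$, $\;r_s^2=\Delta_s^2/4+O_\prec(\omega\rho/n)$, and $D_s\prec\delta_s$. Moreover, the conclusions of Lem. 3 hold for $q_1-q_2$ with scale $\delta_s$.*

*Proof.* Suppose that $\|r_u^2\|_p\le\eta$ for all $u$. Drop $U_s$ from Eq. 11, and use $D_s\ge0$ together with Eqs. 5 and 8. By induction,

$$\|D_s\|_p\le(1+C_p\omega)(\delta_s+\eta)\le2(\delta_s+\eta).\tag{12}$$

We may first take $\eta=C_p\omega^2$. Since

$$\Delta_s=\sum_ug(s,u)\,\Xi_u(q_1-q_2,q_1+q_2),\tag{13}$$

Eqs. 1 and 7 give $\|\Delta_s\|_p^2\le C_p(\rho+\ell\omega^2)/n\le C_p\rho/n$.

Next, we have the identity

$$\Delta/2-r=r\big(\sqrt{Q^{11}}+\sqrt{Q^{22}}-2\big)/2.$$

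The right side is $O_\prec(\omega^2)$, and $\omega^2\le\sqrt{\rho/n}$. So $r\prec\sqrt{\rho/n}$. The same identity then gives $\Delta/2-r\prec\omega\sqrt{\rho/n}$, which proves the second claim.

Finally, apply Eq. 12 with $\eta=C_p\rho/n$. By Eq. 9, $\eta\le C_p\delta_s$, and the remaining claims follow. ∎

**Lemma 6.** *For every unbarred state $u$, we have $e_u\prec\rho/n$ and*

$$z_u-\delta_u=e_u+O_\prec(\zeta\delta_u),\qquad\vartheta_u-\theta_u=\frac{e_u}{2\sin\theta_u}+O_\prec(\zeta\theta_u).$$

*In particular, $\vartheta_u-\theta_u\prec\varepsilon\theta_u$.*

*Proof.* The bound on $e_u$ follows from Lem. 5 and Eq. 5. Since $\sigma(z-\delta)=D-\delta-r^2+(1-\sigma)\delta$, Eq. 11 and Lem. 5 give

$$\sigma_u(z_u-\delta_u)=V_u-U_u,\qquad V_u=e_u+O_\prec(\omega\delta_u).\tag{14}$$

We bound $U$ in two steps.

*A first bound.* Let $u$ be a ReLU layer. If $z_u\le\delta_u$, concavity gives $F(z_u)\ge z_uF(\delta_u)/\delta_u$. Hence

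$$\beta_u\le\frac{2\chi_u}{\delta_u}\sigma_u(\delta_u-z_u)\le\frac{2\chi_u}{\delta_u}(U_u+|V_u|).$$

If $z_u>\delta_u$, then $\sigma_u(z_u-\delta_u)\le V_u$, and Eq. 10 gives $\beta_u\le|V_u|(\vartheta_u-\theta_u)_+$. By Eq. 3,

$$(\vartheta_u-\theta_u)_+\lesssim(|V_u|+\mathbf 1_{\mathcal B_u})/\theta_u\prec\theta_u.$$

Combining the two cases,

$$\beta_u\le\frac{2\chi_u}{\delta_u}U_u+S_u,\qquad0\le S_u\prec\theta_u(\rho/n+\omega\delta_u).$$

Put $\lambda_u=1-\delta_{\bar u}/\delta_u\asymp\theta_u$ at ReLU layers, and $\lambda_u=0$ elsewhere. Since $1-\kappa_u+2\chi_u/\delta_u=1-\lambda_u$, we have $U_{\bar u}\le(1-\lambda_u)U_u+S_u$ at ReLU layers. By Lem. 1,

$$U_s\prec\sum_u\gamma_\lambda(s,u)\lambda_u(\rho/n+\omega\delta_u).$$

Here $\sum_u\gamma_\lambda(s,u)\lambda_u\le1$. To bound the other sum, use the concave function $h(y)=y\log(4/y)$, which is non-negative on $(0,4]$. At a ReLU layer,

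$$h(\delta_{\bar u})=(1-\lambda_u)h(\delta_u)+\delta_{\bar u}\log\frac1{1-\lambda_u}\ge(1-\lambda_u)h(\delta_u)+\tfrac12\lambda_u\delta_u.$$

By concavity, all other sources of $h(\delta_s)$ are non-negative. Lems. 1 and 2(a) give

$$\sum_u\gamma_\lambda(s,u)\lambda_u\delta_u\le2h(\delta_s)\lesssim\delta_s\log(2\ell).$$

Therefore $U_s\prec\delta_s(\mu+\omega\log2\ell)\lesssim\delta_s\sqrt\zeta$, where the last step uses $\omega\le\ell^{-1/2}$. It follows that

$$|z_u-\delta_u|\le2|V_u-U_u|+4\cdot\mathbf 1_{\mathcal B_u}\prec\delta_u\sqrt\zeta,\qquad\vartheta_u-\theta_u\prec\theta_u\sqrt\zeta.$$

*The improved bound.* Eq. 10 now gives $\beta_u\prec\zeta\theta_u^3$, so $U_s\prec\zeta\delta_s$ by Eq. 5. The first expansion follows from Eq. 14, since $(1-\sigma_u)(z_u-\delta_u)\prec\omega\delta_u$. The second follows from Eq. 3 and Taylor's formula, $z-\delta=2\sin\theta\,(\vartheta-\theta)+O((\vartheta-\theta)^2)$. ∎

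Define the event $\mathcal A_u=\mathcal B_u^c\cap\{|\vartheta_u-\theta_u|\le\frac12\sin\theta_u\}$. On $\mathcal A_u$ we have $\sin\vartheta_u\gtrsim\theta_u$. By Lem. 6,

$$\mathbf 1_{\mathcal A_u^c}\le\mathbf 1_{\mathcal B_u}+4(\vartheta_u-\theta_u)^2/\sin^2\theta_u\prec\varepsilon^2.\tag{15}$$

### A.4 Dependence between derivatives and gates

**Lemma 7.** *At every ReLU layer,*

$$J_u:=\mathbb E[T_{\bar u}^{12}\mid\mathcal F_{u-1}]-(1-\vartheta_u/\pi)T_u^{12}\prec\varepsilon^2\theta_u\ell_u.$$

*Proof.* We first bound $H=[\dot q_1,q_2-q_1]$. When $\sigma>0$, Gaussian integration by parts gives

$$2\mathbb E[\mathbf 1_{Y_1>0}\,\phi(Y_2)\dot Y_1]=\Big(1-\frac\vartheta\pi\Big)\operatorname{Cov}(\dot Y_1,Y_2)+\frac{\sin\vartheta}\pi\sqrt{\frac{Q^{22}}{Q^{11}}}\operatorname{Cov}(\dot Y_1,Y_1).$$

Hence $\mathbb E[H_{\bar u}\mid\mathcal F_{u-1}]=(1-\kappa_u)H_u+S_u$, where, outside $\mathcal B_u$,

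$$\pi S_u=(\theta_u-\vartheta_u)H_u+B_u\Big(\sqrt{Q_u^{22}/Q_u^{11}}\,\sin\vartheta_u-\vartheta_u\Big).$$

We have $|H_u|\le\sqrt{T_u^{11}D_u}\prec\theta_u\sqrt{\ell_u}$. Outside $\mathcal B_u$, the last bracket is bounded in absolute value by $C(|r_u|\vartheta_u+\vartheta_u^3)\prec\theta_u^2$. On $\mathcal B_u$, we use $|S_u|\le3\sqrt{T_u^{11}D_u}$. Altogether, Lems. 4 and 6 give $S_u\prec\varepsilon\theta_u^2\sqrt{\ell_u}$.

By Eq. 5 and the Cauchy–Schwarz inequality,

$$\sum_{u\ \mathrm{ReLU}}\gamma(s,u)\theta_u^2\sqrt{\ell_u}\lesssim\Big(\sum_u\gamma(s,u)\chi_u\Big)^{1/2}\Big(\sum_u\gamma(s,u)\kappa_u\ell_u\Big)^{1/2}\le\sqrt{\delta_s\ell_s}.$$

Lem. 1 and Eq. 8 then give $H_s\prec\varepsilon\sqrt{\delta_s\ell_s}$.

Now condition on $\mathcal F_{u-1}$, and omit the index $u$. Let $\Pi_i$ be the orthogonal projection of $\dot Y_i$ on the span of $Y_1,Y_2$, and let $b_i^2$ be its variance. The variables $\dot Y_i-\Pi_i$ are independent of the gates. If $\sigma>0$, then $\mathbb P(Y_1Y_2<0)=\vartheta/\pi$, and sign symmetry gives

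$$J=\frac\vartheta\pi\,\mathbb E[\Pi_1\Pi_2]-\mathbb E[\mathbf 1_{Y_1Y_2<0}\,\Pi_1\Pi_2].$$

Represent $Y_1,Y_2$ as linear forms in a standard planar Gaussian vector. Its radius $R$ is independent of the gates, and $|\Pi_i|\le b_iR$. Since $\mathbb ER^2=2$, we obtain $|J|\le3\vartheta b_1b_2/\pi$.

On $\mathcal A_u$, orthogonalizing $Y_1,Y_2$ gives

$$b_1^2=\frac{B^2}{Q^{11}}+\frac{\big(H+B(Q^{11}-Q^{12})/Q^{11}\big)^2}{Q^{22}\sin^2\vartheta}\lesssim B^2+\frac{H^2+B^2D}{\theta^2}\prec\varepsilon^2\ell_u,$$

where we used $|Q^{11}-Q^{12}|\le\sqrt{Q^{11}D}$. Outside $\mathcal A_u$, use $b_1^2\le T^{11}$ and Eq. 15. Thus $b_1^2\prec\varepsilon^2\ell_u$. Exchanging the two inputs gives the same bound for $b_2^2$.

Finally, the event $\sigma=0$ lies in $\mathcal B_u$. There the bound $|J|\le3\sqrt{T^{11}T^{22}}$ suffices. ∎

## B Proofs of the Main Results

**Proof of Thm. 1.** Apply Lem. 4 with $x'=x$, and use Jensen's inequality for the conditional expectation given $w$. ∎

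**Proof of Thm. 2.** The bound on $\rho$ is Lem. 2(c). By Lem. 6 and Eq. 9, $e_u/\sin\theta_u\prec\mu\theta_u$. Since $|K_u|\le\ell_u$, Eq. 5 gives $\mathcal R\prec\mu\ell_o$.

The difference $X_s=T_s^{12}-K_s$ satisfies the recursion of Lem. 1, with $\lambda=\kappa$ and $S_0=0$. Its sources are

$$S'_v=Q_v^{12}-\cos\theta_v,\qquad S_u=\Xi_u(\dot q_1,\dot q_2)+\mathbf 1_{u\ \mathrm{ReLU}}\Big(J_u-\frac{\vartheta_u-\theta_u}\pi T_u^{12}\Big).$$

By Lem. 6 and $\rho/n\lesssim\omega$,

$$S'_v=(\sigma_v-1)\cos\vartheta_v-(z_v-\delta_v)/2\prec\zeta.$$

These sources contribute $O_\prec(\zeta\ell_s)$. The martingale differences contribute $O_\prec(\omega\ell_s)$, by Eq. 8. The terms $J_u$ contribute $O_\prec(\varepsilon^2\ell_s)$, by Lem. 7 and Eq. 5. Hence

$$X_s=-\frac1\pi\sum_{u\ \mathrm{ReLU}}\gamma(s,u)(\vartheta_u-\theta_u)T_u^{12}+O_\prec(\zeta\ell_s).\tag{16}$$

Since $T_u^{12}\prec\ell_u$, Lem. 6 and Eq. 5 imply that $X_s\prec\varepsilon\ell_s$.

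Now substitute $T_u^{12}=K_u+O_\prec(\varepsilon\ell_u)$ and the expansion of Lem. 6 into Eq. 16. Each product $(\vartheta_u-\theta_u)T_u^{12}$ equals $K_ue_u/(2\sin\theta_u)+O_\prec(\zeta\theta_u\ell_u)$. By Eq. 5,

$$T_o^{12}=K_o-\mathcal R+O_\prec(\zeta\ell_o).$$

The correction $\mathcal R$ is a function of $w$. Taking the conditional expectation given $w$ and applying Lem. 4 completes the proof. ∎

**Proof of Thm. 3.** Here $\ell=\ell_o\asymp m$. The two columns have the same limiting quantities, so we index these by the position $j=1,\dots,M+2m$.

*Step 1: the limiting angles.* We have $\delta_1=2$, and

$$\delta_{j+1}=(1-1/M)F(\delta_j)+2/M\quad(j<M),\qquad\delta_{j+1}=F(\delta_j)\quad(j\ge M).$$

The first map is increasing. It sends $d=cM^{-2/3}$ to at least $d-Cd^{3/2}+(2-d)/M$, which is at least $d$ when $c$ is small. For $j\ge M$, Eq. 2 gives $\delta_{j+1}^{-1/2}\ge\delta_j^{-1/2}+c$. Therefore

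$$\delta_j\gtrsim M^{-2/3}\quad(j\le M),\qquad\delta_{M+i}\lesssim(1+i)^{-2}\quad(i\ge0).\tag{17}$$

A walk from the top of a column visits each of its layers with probability at least $(1-1/M)^{M-1}\ge1/e$. Lem. 2(c) and Hölder's inequality give $\sum_{j\le M}\delta_j\lesssim M^{1/3}$. Together with Eq. 17, this shows that $\rho\lesssim M^{1/3}$. So Thm. 2 applies, with $\mu\lesssim\mu_*:=m^2M^{1/3}/n$. This proves the upper bound.

For $j\ge M+m/2$, we have $\kappa_j\le\min(1/2,C/m)$. The product of $1-\kappa_j$ over these positions is therefore at least $c$. All $K_j$ are non-negative. For $j\ge M$, we have $K_{j+1}=\cos\theta_{j+1}+(1-\kappa_j)K_j$ and $\cos\theta_{j+1}\ge1/\pi$.

For a head layer $u$, let $p_u$ be the probability that the killed walk from $u$ reaches a column. The preceding facts give

$$K_u\gtrsim m,\qquad\gamma(o,u)\ge c,\qquad p_u\ge c,\qquad\sin\theta_u\lesssim1/m.\tag{18}$$

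*Step 2: each column produces a length difference.* Let $Z_1,Z_2$ be the values of $\Delta$ at the barred top states of the two columns. They are independent, identically distributed and centered. We claim that

$$\nu:=\mathbb EZ_1^2\gtrsim M^{1/3}/n.\tag{19}$$

In Eq. 13, the increment at layer $j\le M$ has conditional variance $4\operatorname{Var}(X)/n$, where $X=\phi(Y_2)^2-\phi(Y_1)^2$. By Eq. 15, $\mathbb P(\mathcal A_j)\ge1/2$, provided that the constant in the width assumption is large enough.

On $\mathcal A_j$ we have $\vartheta\le(\pi+1)/2$. Both gates are then closed with conditional probability at least $c$. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}X\ge\mathbb P(X=0)\,\mathbb EX^2\ge c\,\mathbb EX^2.$$

By symmetry, assume that $Q^{22}\ge Q^{11}$. In Gaussian polar coordinates, write

$$Y_1=\sqrt{Q^{11}}R\cos(\alpha+\vartheta/2),\qquad Y_2=\sqrt{Q^{22}}R\cos(\alpha-\vartheta/2).$$

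For $(\pi-\vartheta)/8\le\alpha\le(\pi-\vartheta)/4$, both variables are positive, and

$$X\ge Q^{11}R^2\sin(2\alpha)\sin\vartheta\gtrsim R^2\theta_j.$$

So the increment has variance at least $c\delta_j/n$. The increments are orthogonal, and their weights in Eq. 13 are at least $1/e$. Eq. 19 now follows from Eq. 17.

*Step 3: the kernel correlates with $Z_1Z_2$.* Put $Z=Z_1Z_2$, so that $\mathbb EZ=0$ and $\|Z\|_2=\nu$. If $u$ lies in a column, independence gives $\mathbb E[\Delta_u^2Z]=0$, and hence also $\mathbb E[e_uZ]=0$.

If $u$ lies in the head, then $\Delta_u=(Z_1+Z_2)/2+I_u$, where $I_u$ is the sum of the increments in the earlier head layers. This sum is centered given the columns. By Eqs. 1, 7, 17 and 19, $\|I_u\|_4^2\lesssim1/(mn)\lesssim\nu/m$. Consequently,

$$\mathbb E[\Delta_u^2Z]=\nu^2\big(\tfrac12+O(1/m)\big).$$

The sum of $\gamma(u,j)\kappa_j$ over head layers $j$ equals $1-p_u$. Thus

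$$\mathbb E[e_uZ]=-\nu^2\big(p_u/8+O(1/m)\big).$$

For $m$ larger than a constant, we sum over the $m$ head layers and use Eq. 18 to obtain $-\mathbb E[\mathcal RZ]\gtrsim m^3\nu^2$. By Thm. 2 and Eq. 19,

$$\sqrt{\operatorname{Var}\mathcal G(x,x')}\ge\frac{\mathbb E[\mathcal G(x,x')Z]}\nu\ge m\big(c\mu_*-C\mu_*^2-C\sqrt{m/n}\big).$$

The width assumption makes $\mu_*$ small enough to absorb the quadratic term. For bounded $m$, the stated lower bound is non-positive once $C$ is large enough. ∎

**Proof of Thm. 4.** The upper bound follows from Thms. 1 and 2, since $\mu\lesssim L^{7/3}/n$.

For the lower bound, first take a vanilla network of depth $L$ and width $n$, with $x'=x$. Dropping the input indices, we have

$$Q_v=1+\sum_{u<v}\Xi_u(q,q),\qquad T_o=\sum_{v=1}^LQ_v+\sum_{u<L}\Xi_u(\dot q,\dot q).$$

The conditional variance of $\Xi_u(q,q)$ is $5Q_u^2/n$. Its conditional covariance with $\Xi_u(\dot q,\dot q)$ is $(Q_uT_u+4B_u^2)/n\ge0$. Also, $\mathcal G(x,x)$ and $T_o$ have the same conditional mean given the hidden weights. Hence

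$$\operatorname{Cov}(\mathcal G(x,x),Q_o)=\operatorname{Cov}(T_o,Q_o)\ge\frac{5L(L-1)}{2n}.$$

Since $\operatorname{Var}Q_o\lesssim L/n$ and $\mathcal K(x,x)=L$, the Cauchy–Schwarz inequality gives

$$\mathcal E(n,L)\ge c\sqrt{L/n}.$$

For $L\le3$, this already proves the lower bound. For $L\ge4$, Thm. 3 with $M=m=\lfloor(L-1)/3\rfloor$ gives

$$\mathcal E(n,L)\ge cL^{7/3}/n-C\sqrt{L/n}.$$

A fixed convex combination of the last two inequalities gives the claimed order. Both examples have depth at most $L$, so the result holds for either notion of depth.

Finally, $\mathcal E$ is non-increasing in $n$. For $n<CL^{7/3}$, we therefore have $\mathcal E(n,L)\ge\mathcal E(\lceil CL^{7/3}\rceil,L)\ge c$. ∎
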